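# How Much Label Information Is Required for Improving Adversarial Robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can make an accurate classifier robust in two ways. Unsupervised adversarial training (UAT) pseudo-labels a large pool and fits a new model. Purification ignores the labels: it replaces the test input by another input and classifies that. Many defenses lie between the two, training a small add-on or probing the classifier at test time. We prove that, in the worst case over tasks, this middle ground gains almost nothing.

Consider any defense that stores $b$ task-dependent bits and evaluates the classifier $q$ times per prediction, and let $n=(b+1)(q+1)$. For **every** input distribution on **every** finite metric space, such a defense is matched by a label-free purifier with a single evaluation. At fixed accuracy parameters, the loss is a factor $O(\log^2 n)$ in radius and a constant factor in error. The defense may use unlimited data, labels and computation to choose its $b$ bits.

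On Gaussian data with $\ell_\infty$ perturbations we obtain an all-or-nothing law. Until $n$ nearly reaches the description length of the robust model, every defense loses a factor $\tilde\Omega(\sqrt d)$ in radius, as Gaussian smoothing does. Just above that point, UAT loses nothing. The number of pseudo-labels that UAT uses is therefore optimal up to logarithmic factors.

## 1 Introduction

Accurate classifiers are now widely available, but most can be fooled by small changes to their inputs. Training a robust replacement is costly, in part because it can take far more data than standard training [1]. Uesato et al. [2] showed that the additional data need not be labeled. Their fixed-target method, UAT-FT, labels a large pool with an accurate *base classifier* and trains adversarially on the result.

This removes the need for human annotation, but it still uses a great deal of label information. The whole task is copied, one pseudo-label at a time, into a second model. The same paper notes that generative denoisers can be built from unlabeled data alone, and that they had so far failed under strong attacks. One might hope for something in between. The base classifier already solves the task, and unlabeled data already describes the inputs. Perhaps a small trained wrapper, or a few well-chosen calls to the classifier, could supply what is missing.

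We show that this hope fails for every data distribution. We give the defense the exact input distribution and unlimited computation, and charge it only for the task-dependent bits it stores and the labels it queries. We prove that a defense with a small budget can be replaced by one that queries a single point, chosen without reference to any label.

**Contributions.** **(i)** In Section 3, we prove that purification is universal among defenses with a limited label budget (Theorem 1). Any impossibility result for purifiers thus extends to adaptive test-time defenses and trained wrappers, on the same distribution. **(ii)** In Section 4.1, we determine the trade-off between label budget and $\ell_\infty$ radius for a class of DNF formulas on Gaussian data, up to logarithmic factors (Theorem 2). It has two regimes, attained by Gaussian smoothing and by UAT-FT. **(iii)** In Section 4.2, we show that changing $O(\log n)$ pixels defeats every defense with budget $n$, on tasks where some classifier withstands $\Omega(\sqrt d/\log n)$ changes.

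## 2 Related Work

**Unlabeled data for adversarial robustness.** In the Gaussian model of [1], pseudo-labeled examples are as useful as labeled ones up to constants [2, 3]. Attias, Hanneke and Mansour [4] characterize the number of true labels needed in the distribution-free realizable case. Supervised robust learning is now known to be possible with sample size linear in the VC dimension [5, 6]. These works learn a new classifier. We ask whether that is necessary once an accurate one is available.

**Defending a fixed classifier.** Approaches include randomized smoothing [7], generative purification [8, 9, 10], and denoisers trained against the classifier [11]. Croce et al. [12] evaluated adaptive test-time defenses and found no significant gain over static ones. Theorem 1 is a worst-case counterpart of that observation.

The closest theoretical work is by Głuch and Urbanke [13]. They make a black-box classifier robust using smoothing and random partitions, and argue that their bounds are optimal in two examples under additional assumptions. Local algorithms for robust inference appear in [14], and local and global backdoor removal are compared in [15].

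**Lower bounds.** A $\sqrt d$ barrier is known for $\ell_\infty$ smoothing with additive noise [16, 17, 18]. Those results leave open data-dependent noise, adaptive queries and trained components. Query lower bounds are known for local Lipschitz filters [19], which must be correct at every input, and computational lower bounds are known for specially constructed distributions [20]. We know of no earlier result that compares general defenses with purifiers on every distribution.

**Techniques.** We borrow several ideas:

- Random DNF formulas go back to Talagrand [21] and were used against adaptive testers in [22].
- We concatenate random tests as in locality-sensitive hashing [23].
- We handle stored bits by the multi-instance method for lower bounds with advice, as in [24].
- The triggers in Section 4 are weakly correlated features [25] and backdoor patches [26].

Theorem 1 is similar in spirit to canonical forms for property testers [27]. The new ingredient is a way to turn any failure of purification into an attack that erases the evidence for a label and leaves no trace.

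## 3 Defenses with a Label Budget

**Notation.** Inputs lie in a metric space $\mathcal X$, and $N_r(x)$ is the closed ball of radius $r$. We take $\mathcal X$ to be finite, as it is for digital images, except in Section 4.1, where all maps are assumed measurable. The unlabeled distribution is $\mu$. Classifiers take values in $\{0,1\}$, and $\mathcal H_{\rm all}$ is the class of all classifiers.

**Evaluation of adversarial robustness.** As in UAT-FT, the base classifier $f$ supplies the targets. The adversarial risk of a possibly randomized classifier $g$ is
$$\mathcal L_r(g;f)=\mathbb E_{x\sim\mu}\ \sup_{z\in N_r(x)}\ \mathbb P[g(z)\ne f(x)].$$
The base classifiers that have a robust version in a class $\mathcal H$ form the set
$$\mathcal F(\mathcal H,R,\eta)=\{f:\ \mathcal L_R(h;f)\le\eta\text{ for some }h\in\mathcal H\}.$$
Using true labels in place of $f(x)$ changes any risk by at most the natural error of $f$. In our lower bounds one may take $f$ to be the ground truth, so that every query returns a true label.

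### 3.1 Two strategies, and what lies between them

**Strategy 1: Purification.** A *purifier* assigns a distribution $K_z$ on $\mathcal X$ to each input $z$. It draws $w\sim K_z$ and predicts $f(w)$. The kernel $K$ may depend on $\mu$, the class and the radii, but not on $f$. A majority vote over $K_z$ makes the prediction deterministic and, by Markov's inequality, at most doubles the risk.

**Strategy 2: UAT-FT [2].** Draw $m$ points from $\mu$, label them with $f$, and return a minimizer $\hat h\in\mathcal H$ of the empirical adversarial risk at radius $R$. For $f\in\mathcal F(\mathcal H,R,\eta)$, the minimum has expectation at most $\eta$. Hoeffding's maximal inequality then gives
$$\mathbb E\,\mathcal L_R(\hat h;f)\le\eta+\sqrt{\ln|\mathcal H|/(2m)}. \tag{1}$$

Both strategies are instances of the following model.

**Definition 1 (Defense).** A *$(b,q)$-defense* is a family $(D_\theta)_{\theta\in\{0,1\}^b}$ of randomized algorithms. Given an input $z$, the algorithm $D_\theta$ evaluates $f$ at up to $q$ adaptively chosen points and outputs a label $D_\theta^f(z)$. Its *label budget* is $(b+1)(q+1)$. It *has risk $\varepsilon$ at radius $r$ on $\mathcal F$* if
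$$\min_\theta\ \mathcal L_r(D^f_\theta;f)\le\varepsilon\qquad\text{for every }f\in\mathcal F.$$

The family may depend arbitrarily on $\mu$, so unlabeled data and generative models are free. The minimum over $\theta$ allows any training procedure, including one with unlimited labels and white-box access to $f$. A purifier is a $(0,1)$-defense, and UAT-FT is a $(0,m)$-defense. A $b$-bit network trained for the task, wrapped around $q$ calls to $f$, is a $(b,q)$-defense.

### 3.2 Purification is universal

Fix $\eta,\varepsilon\in(0,1)$ and $n\ge1$. Let $T$ be the least power of two with $T\ge512n/\varepsilon^3$, and set
$$L=\left\lceil\frac{\ln T}{\varepsilon}\right\rceil,\qquad M=\left\lceil\frac{24L}{\eta\varepsilon}\right\rceil .$$
For fixed $\eta$ and $\varepsilon$, we have $T=O(n)$ and $L,M=O(\log 2n)$.

**Theorem 1.** *Let $\mu$ be any distribution on any finite metric space, let $\mathcal H$ be any nonempty class, and let $0<r\le R$. There is a class $\mathcal H^+$ with*
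$$\ln|\mathcal H^+|\le 2T(L+1)\ln(2MT|\mathcal H|)$$
*for which the following holds. If some defense with label budget at most $n$ has risk $\varepsilon$ at radius $r$ on $\mathcal F(\mathcal H^+,R,\eta)$, then some purifier has risk $21\varepsilon$ at radius $r/(2L)$ on $\mathcal F(\mathcal H,MR,\eta\varepsilon^2)$.*

The proof is in Appendix A. The factors $L$ and $M$ do not depend on the space, its dimension or the distribution. The theorem has two readings.

**Defenses that assume nothing about the robust model.** Take $\mathcal H=\mathcal H_{\rm all}$. If a defense works whenever a robust classifier exists, and loses a factor $R/r$ in radius, then a purifier loses only $O(\log^2 n)\cdot R/r$. Polynomially many parameters and queries buy at most a polylogarithmic factor.

**Defenses for models of bounded size.** Suppose that purification fails for $\mathcal H$ at the stated parameters. Then every defense with budget $n$ fails for $\mathcal H^+$, even at the smaller radius $r$. Yet by (1), UAT-FT has risk $\eta+\varepsilon$ for $\mathcal H^+$ at the full radius $R$, with budget $\tilde O(n\log 2|\mathcal H|)$. Wherever purification fails, the budget of UAT-FT is optimal up to a factor $\log 2|\mathcal H|$ and logarithms of $n$.

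**Proof idea.** If every purifier fails, the minimax theorem gives one random task and attack against which every single query is unreliable. Either the query loses the label, or it lands in a small error set. We chain $L$ independent attacks to make this overwhelmingly likely.

We then build a robust classifier as a union of about $T$ rare random features. The base classifier is the same union, except that each feature is switched off on its own error set. To attack a positive example, the adversary switches off the feature that contains it. Queries that resemble the input fall in the error set, and all other queries miss the feature. The defense therefore sees what it would have seen on a negative example. Its stored bits can describe only a small fraction of the features, so they do not help.

## 4 Applications

### 4.1 Gaussian data and $\ell_\infty$ perturbations

**Setup.** Let $\mu=\mathcal N(0,I_d)$ on $\mathbb R^d$ with the $\ell_\infty$ metric. A *literal* prescribes the sign of one coordinate. For $T=2^k$, let $\mathcal H_T$ be the class of disjunctions of at most $2T$ terms, each a conjunction of $k$ literals. Then $\ln|\mathcal H_T|\le2Tk\ln(3d)$.

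**Theorem 2.** *Let $0<\eta\le1/100$ and $k\ge1$. Put*
$$R=\frac{\eta^2}{128k},\qquad r=3k\sqrt{\frac{8\ln(16T/\eta^2)}{d}},$$
*and assume $r\le R$. On $\mathcal F(\mathcal H_T,R,\eta)$:*

*(a) a Gaussian purifier has risk $4\eta$ at radius $\eta R/\sqrt{d\ln(2d/\eta)}$;*

*(b) no defense with label budget at most $2^{-17}\eta^3T$ has risk $1/3$ at radius $r$;*

*(c) UAT-FT with $\lceil Tk\ln(3d)/\eta^2\rceil$ pseudo-labels has risk $2\eta$ at radius $R$.*

The proof is in Appendix B. For fixed $\eta$, the assumption allows $T$ up to $\exp(\Omega(d^{1/5}))$. The table omits constants that depend on $\eta$.

| Method | Label budget | Radius | Worst-case risk |
|---|---|---|---|
| Gaussian purifier | $2$ | $R/\sqrt{d\log d}$ | $\le4\eta$ |
| Any defense | up to $cT$ | $R\,(\log T)^{5/2}/\sqrt d$ | $>1/3$ |
| UAT-FT | $T\log T\log d$ | $R$ | $\le2\eta$ |

**Conclusion.** The factor $\sqrt d$ in $\ell_\infty$ smoothing is not specific to additive noise or to certification. It applies to the actual risk of every defense in our model, until the label budget is nearly enough to relearn the task.

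### 4.2 Sparse perturbations

**Setup.** Let $\mu$ be uniform on $\{\pm1\}^d$, with $d$ odd and the Hamming metric. A patch of constant size defeats every purifier on this space, and Theorem 1 extends this to all defenses.

**Corollary 3.** *For every $\eta\in(0,1)$ there are $c_1,c_2>0$ with the following property. Let $n\ge2$, $r=c_1\ln n$ and $R=c_2\sqrt d/\ln n$, and assume $r\le R$. Then no defense with label budget at most $n$ has risk $1/100$ at radius $r$ on $\mathcal F(\mathcal H_{\rm all},R,\eta)$.*

The proof is in Appendix C. The same example shows that Theorem 1 must lose some power of $\log n$. A defense that queries all $2^d$ points loses nothing in radius, while purifiers lose a factor $\Omega(\sqrt d)=\Omega(\sqrt{\log n})$.

## 5 Conclusion

Once the input distribution is known, a small amount of label information adds almost nothing to worst-case robustness. Up to logarithmic factors, a defense either does no better than a label-free purifier, or needs a budget that grows linearly with the size of the robust model. This gives a reason for the large pseudo-labeled pools that UAT uses.

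The results have limits. They are worst-case over tasks, and a particular task may be easier. The purifier in Theorem 1 comes from a minimax argument and need not be efficient. At test time our defenses see only the outputs of the base classifier, so methods that read its internal activations are not covered, and a fine-tuned copy is charged for all of its weights. The best exponent of $\log n$ in Theorem 1 lies between $1/2$ and $2$ and remains open.

## Overview

Appendix A proves a general lower bound for defenses and deduces Theorem 1. Appendix B applies the same bound to Gaussian data. Appendix C treats sparse perturbations.

## A Proof of Theorem 1

### A.1 Preliminaries

The following definition describes a random feature $B$, the part $C$ of it that the base classifier shows, and an attack $x\mapsto z$ after which $C$ is hard to find.

**Definition 2 (Erasure scheme).** An *erasure scheme* with parameters $(T,R,r,\tau,\gamma)$ consists of the following, on one probability space:

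- a point $x\sim\mu$;
- a finitely valued *key* $G$, independent of $x$, which determines sets $C_G\subseteq B_G\subseteq\mathcal X$;
- a point $z\in N_r(x)$ and an event $\mathcal E$.

They must satisfy three conditions.

**(E1)** Conditionally on $(x,z,\mathbf 1_{\mathcal E})$, every point of $\mathcal X$ lies in $B_G$ with probability $1/T$.

**(E2)** $T\,\mathbb P[x\in B_G\setminus C_G]+T\,\mathbb P[\mathbf 1_{B_G}\text{ is not constant on }N_R(x)]\le\tau$.

**(E3)** For every map $\kappa:\mathcal X\to\mathcal X$, we have $T\,\mathbb P[\mathcal E,\ x\in B_G,\ \kappa(z)\in C_G]\le\gamma$.

**Lemma 4.** *Given an erasure scheme, let $\mathcal H^+$ contain the indicators of all unions of at most $2T$ of the sets $B_g$. Let $\eta,\zeta\in(0,1]$ and $n\le\zeta^3/(32\gamma)$. If a defense with label budget at most $n$ has risk $\varepsilon$ at radius $r$ on $\mathcal F(\mathcal H^+,R,\eta)$, then*
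$$\varepsilon\ \ge\ \frac{\mathbb P[\mathcal E]}{e}-\frac{2\tau}{\eta}-2\zeta-\frac1T .$$

*Proof.* Let $(D_\theta)$ be such a $(b,q)$-defense. Put
$$m=\lceil(b+1)/\zeta\rceil,\qquad\Lambda=m(q+1),\qquad\rho=4\gamma/\zeta.$$
Since $\Lambda\le2n/\zeta$, we have $\gamma\Lambda\le\zeta^2/16$. Hence
$$\gamma/\rho\le\zeta/4,\qquad\rho\Lambda\le\zeta/4,\qquad q\gamma\le\zeta/4. \tag{2}$$
Set $\varepsilon_0=\mathbb P[\mathcal E]/e-\tau-\zeta$. We may assume $\varepsilon_0\ge0$, since otherwise the claim is trivial.

**Step 1: a random task.** Let $p$ be the law of $G$. Call a key $g$ *heavy* if $\mu(C_g)>\rho$. Heavy keys are inactive. Every other key is *active*, independently, with probability $Tp(g)/(1+Tp(g))$. For a key that is not heavy,
$$\mathbb P[g\text{ active}]=Tp(g)\,\mathbb P[g\text{ inactive}]. \tag{3}$$

Let $h$ and $f$ be the indicators of $\bigcup B_g$ and $\bigcup C_g$, with both unions taken over the active keys. If $h$ is not identically $f(x)$ on $N_R(x)$, then one of the two events in (E2) holds for some active key. Thus $\mathbb E\,\mathcal L_R(h;f)\le\tau$. The number of active keys has mean and variance at most $T$. The inequalities of Markov and Chebyshev give
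$$\mathbb P[f\notin\mathcal F(\mathcal H^+,R,\eta)]\le\tau/\eta+1/T. \tag{4}$$

**Step 2: repeated tests.** Fix $\theta$. To evaluate $f$ at $w$, we inspect the non-heavy keys $g$ with $w\in C_g$ in a fixed order, and stop at the first active one. By (E1),
$$p\{g:w\in C_g\}\le1/T. \tag{5}$$

A *test* draws $x\sim\mu$ and evaluates $f(x)$. If the evaluation stops at an active key $g$, the test draws $z$ from its law in the scheme given $x$ and $G=g$. Otherwise it draws $z$ from its law given $x$ alone. It then runs $D_\theta^f(z)$ with fresh coins, and *fails* if the output is not $f(x)$.

We claim that, given any history of fewer than $m$ tests, the next test fails with probability at least $\varepsilon_0$.

Condition on such a history, and let $I$ be the set of keys inspected so far. At most $\Lambda$ evaluations have been made, so $Tp(I)\le\Lambda$ and $I$ contains at most $\Lambda$ active keys. Call a key *free* if it is neither heavy nor in $I$. The states of the free keys are still independent, with their original laws.

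Let $(x,G,z,\mathcal E)$ be a fresh copy of the scheme, independent of $f$, and write $y=D^f_\theta(z)$. The probability that the next test fails with $f(x)=0$ is
$$p_0=\mathbb P[f(x)=0,\ y=1].$$

For failures with $f(x)=1$, we count only the cases where exactly one active key $g$ has $x\in C_g$, and this key is free. Deactivating $g$ gives a configuration with $f(x)=0$. By (3), these cases have total probability
$$p_1=T\,\mathbb P\big[G\text{ free},\ x\in C_G,\ f(x)=0,\ D_\theta^{f\vee\mathbf 1_{C_G}}(z)=0\big].$$

The runs of $D_\theta$ with oracles $f$ and $f\vee\mathbf 1_{C_G}$ coincide unless the first run queries a point of $C_G$. Given $f$ and the coins, each query of the first run is a function of $z$, so (E3) applies to it. Therefore
$$
\begin{aligned}
p_1\ \ge\ &T\,\mathbb P[\mathcal E,\ x\in B_G,\ f(x)=0,\ y=0]-T\,\mathbb P[x\in B_G\setminus C_G]\\
&-q\gamma-T\,\mathbb P[\mathcal E,\ x\in C_G,\ G\text{ not free}].
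\end{aligned}
$$
By (E1), the first term equals $\mathbb P[\mathcal E,\ f(x)=0,\ y=0]$. By (E2), the second is at most $\tau$.

In the last term, the keys in $I$ contribute at most $\rho\Lambda$, because they are not heavy and $x$ is independent of $G$. For the heavy keys, average (E3) over the constant maps $\kappa\equiv w$ with $w\sim\mu$. This gives
$$T\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1_{x\in B_G}\,\mu(C_G)\big]\le\gamma,$$
so the heavy keys contribute at most $\gamma/\rho$. Altogether,
$$p_0+p_1\ge\mathbb P[\mathcal E,\ f(x)=0]-\tau-q\gamma-\rho\Lambda-\gamma/\rho.$$

The sets $C_g$ of the active keys in $I$ cover mass at most $\rho\Lambda$. At any point $x$ outside them, (5) shows that $f(x)=0$ with probability at least
$$\prod_{g:\,x\in C_g}(1+Tp(g))^{-1}\ge1/e.$$
Hence $\mathbb P[\mathcal E,\ f(x)=0]\ge\mathbb P[\mathcal E]/e-\rho\Lambda$, and the claim follows from (2).

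**Step 3: the stored bits.** Write $\ell_\theta=\mathcal L_r(D^f_\theta;f)$. Given the active keys, the tests are independent and each fails with probability at most $\ell_\theta$. By Step 2,
$$\mathbb E(1-\ell_\theta)^m\le\mathbb P[m\text{ tests all pass}]\le(1-\varepsilon_0)^m.$$
Jensen's inequality and $2^{b/m}\le2^\zeta\le1+\zeta$ now give
$$\mathbb E\max_\theta(1-\ell_\theta)\le\Big(\sum_\theta\mathbb E(1-\ell_\theta)^m\Big)^{1/m}\le2^{b/m}(1-\varepsilon_0)\le1-\varepsilon_0+\zeta.$$
So $\mathbb E\min_\theta\ell_\theta\ge\varepsilon_0-\zeta$. On the other hand, (4) gives $\mathbb E\min_\theta\ell_\theta\le\varepsilon+\tau/\eta+1/T$. Comparing the two bounds and using $\tau\le\tau/\eta$ proves the lemma. ∎

We will also use the following inequality, valid for $\beta\in[0,1]$ and integers $k\ge1$:
$$(1+\beta)^k-(1-\beta)^k\le2\sinh(k\beta)\le2(e^{k\beta}-1). \tag{6}$$

### A.2 Main Proof

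For $h\in\mathcal H$ and $t\in\{0,\dots,M-1\}$, define
$$u_{h,t}(w)=\mathbf 1\big[\operatorname{dist}(w,h^{-1}(0))>tR\big],$$
where the distance to the empty set is infinite. These functions have two properties.

**(U1)** If $h$ is constant on $N_{MR}(w)$, then $u_{h,t}(w)=h(w)$ for every $t$.

**(U2)** For each $h$ and $x$, at most two values of $t$ make $u_{h,t}$ non-constant on $N_R(x)$. Indeed, with $\Delta=\operatorname{dist}(x,h^{-1}(0))$, this requires $\Delta-R\le tR<\Delta+R$.

A *feature* is a set $\{w:Wu(w)=v\}$. Here $u=(u_1,\dots,u_L)$ is a list of such functions, $W\in\mathbb F_2^{\log_2T\times L}$ and $v\in\mathbb F_2^{\log_2T}$. Let $\mathcal H^+$ consist of the indicators of unions of at most $2T$ features. There are at most $(M|\mathcal H|)^LT^{L+1}$ features, which gives the stated bound on $|\mathcal H^+|$.

Put $r'=r/(2L)$ and $\eta'=\eta\varepsilon^2$. Assume that no purifier has risk $21\varepsilon$ at radius $r'$ on $\mathcal F(\mathcal H,MR,\eta')$. We construct an erasure scheme that rules out the defense.

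**Step 1: one attack against all purifiers.** Consider the following finite zero-sum game. The defender picks a map $\kappa:\mathcal X\to\mathcal X$. The attacker picks a triple $(f,h,\pi)$ with $h\in\mathcal H$, $\mathcal L_{MR}(h;f)\le\eta'$, and $\pi(x)\in N_{r'}(x)$ for all $x$. The payoff is
$$\mu\{x:\ f(\kappa(\pi(x)))\ne f(x)\}.$$
A mixed strategy of the defender defines a purifier, so the value of the game exceeds $21\varepsilon$. By the minimax theorem, some distribution on triples has payoff above $21\varepsilon$ against every $\kappa$.

Append an independent uniform $t\in\{0,\dots,M-1\}$, and let $\nu$ be the law of $\omega=(f,h,\pi,t)$. Write $\pi_\omega=\pi$, $u_\omega=u_{h,t}$, and
$$A_\omega=\{w:\ h\text{ is not identically }f(w)\text{ on }N_{MR}(w)\}.$$
Then $\mu(A_\omega)\le\eta'$, and (U1) shows that $u_\omega=f$ outside $A_\omega$.

For $(x,\omega)\sim\mu\otimes\nu$ and each possible value $z$ of $\pi_\omega(x)$, set
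$$a(z)=\min_{w\in\mathcal X}\ \mathbb P\big[w\in A_\omega\ \text{ or }\ u_\omega(w)\ne u_\omega(x)\ \big|\ \pi_\omega(x)=z\big].$$
If $f(w)\ne f(x)$, then $x\in A_\omega$, or $w\in A_\omega$, or $u_\omega(w)\ne u_\omega(x)$. Taking $\kappa(z)$ to be a minimizing $w$ yields
$$\mathbb E\,a(\pi_\omega(x))\ge21\varepsilon-\eta'\ge20\varepsilon. \tag{7}$$

**Step 2: chaining the attack.** Let $Q_z$ be the conditional law of $x$ given $\pi_\omega(x)=z$. It is supported on $N_{r'}(z)$. Draw $x_0\sim\mu$. For $j=1,\dots,L$, using fresh randomness, let
$$\omega_j\sim\nu,\qquad z_j=\pi_{\omega_j}(x_{j-1}),\qquad x_j\sim Q_{z_j}.$$
By induction, each pair $S_j=(x_{j-1},\omega_j)$ has law $\mu\otimes\nu$. Every $x_j$ and $z_j$ lies within $2Lr'=r$ of $x_0$.

We now define the scheme. Let $x=x_0$, $z=z_L$ and $u_j=u_{\omega_j}$. The key is $G=(\omega_1,\dots,\omega_L,W,v)$, with $W$ and $v$ uniform and independent of each other and of everything else. Set
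$$B_G=\{w:Wu(w)=v\},\qquad A=\Big\{w:\sum_{j}\mathbf 1[w\in A_{\omega_j}]\ge5\varepsilon L\Big\},\qquad C_G=B_G\setminus A.$$
Let $\mathcal E$ be the event that $\sum_ja(z_j)\ge10\varepsilon L$ and that every $u_j$ is constant on $N_R(x)$.

By (7), the average of the numbers $a(z_j)\in[0,1]$ has mean at least $20\varepsilon$. It is therefore at least $10\varepsilon$ with probability at least $10\varepsilon$. With (U2), we get
$$\mathbb P[\mathcal E]\ge10\varepsilon-2L/M\ge9\varepsilon.$$

**Step 3: conditions (E1) and (E2).** Condition (E1) holds because $v$ is uniform and independent of all other variables. For the same reason, and by Markov's inequality,
$$T\,\mathbb P[x\in B_G\cap A]=\mathbb E\,\mu(A)\le\frac{\eta'}{5\varepsilon}=\frac{\eta\varepsilon}{5}.$$

Now fix $x$, and let $J$ count the $u_j$ that are not constant on $N_R(x)$. Then $J$ is binomial with parameters $L$ and some $\beta\le2/M$. The map $u$ takes at most $2^J$ values on this ball. For $\mathbf 1_{B_G}$ to be non-constant there, we need $J\ge1$, and $W$ must send one of these values to $v$. By (6) and $L\beta\le1/12$,
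$$
\begin{aligned}
T\,\mathbb P[\mathbf 1_{B_G}\text{ not constant on }N_R(x)]&\le\mathbb E[2^J\mathbf 1_{J\ge1}]=(1+\beta)^L-(1-\beta)^L\\
&\le3L\beta\le\eta\varepsilon/4.
\end{aligned}
$$
So (E2) holds with $\tau=\eta\varepsilon/2$.

**Step 4: condition (E3).** Fix $\kappa$ and let $w=\kappa(z_L)$. Condition on everything except $W$ and $v$. Both $x$ and $w$ lie in $B_G$ with probability $1/T^2$ if $u(w)\ne u(x)$, and with probability $1/T$ otherwise. Hence
$$T\,\mathbb P[\mathcal E,\ x\in B_G,\ w\in C_G]\le\frac1T+\mathbb P[\mathcal E,\ u(w)=u(x),\ w\notin A]. \tag{8}$$

To bound the last term, we read the chain backwards. Define
$$Y_j=\mathbf 1\big[w\in A_{\omega_j}\text{ or }u_j(w)\ne u_j(x_{j-1})\big],\qquad V_j=2^{-Y_j}e^{a(z_j)/2},$$
and let $\mathcal G_j=\sigma(z_j,S_{j+1},\dots,S_L)$. The point $w$ and the variables $V_{j+1},\dots,V_L$ are $\mathcal G_j$-measurable.

The later part of the chain depends on $S_j$ only through $z_j$. So the law of $S_j$ given $\mathcal G_j$ is $\mu\otimes\nu$ conditioned on $\pi_\omega(x)=z_j$. By the definition of $a$, we have $\mathbb P[Y_j=1\mid\mathcal G_j]\ge a(z_j)$, and so
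$$\mathbb E[V_j\mid\mathcal G_j]\le\big(1-a(z_j)/2\big)\,e^{a(z_j)/2}\le1.$$
Removing the factors $V_1,V_2,\dots$ in this order gives $\mathbb E\prod_jV_j\le1$.

On the last event in (8), we have $u_j(w)=u_j(x)=u_j(x_{j-1})$ for all $j$, because $x_{j-1}\in N_r(x)\subseteq N_R(x)$. Since $w\notin A$, it follows that $\sum_jY_j<5\varepsilon L$. Consequently,
$$\prod_jV_j\ge(e/2)^{5\varepsilon L}\ge e^{\varepsilon L}\ge T.$$
By Markov's inequality, that event has probability at most $1/T$. So (E3) holds with $\gamma=2/T$.

**Step 5: conclusion.** Take $\zeta=\varepsilon/2$. Then $\zeta^3/(32\gamma)=\varepsilon^3T/512\ge n$, so Lemma 4 applies. A defense as in the theorem would satisfy
$$\varepsilon\ \ge\ \frac{9\varepsilon}{e}-\varepsilon-\varepsilon-\frac{\varepsilon}{512}\ >\ 1.3\,\varepsilon,$$
which is a contradiction. ∎

## B Proof of Theorem 2

Part (c) follows from (1).

**Part (a).** Let $\sigma=R/(2\sqrt{\ln(2d/\eta)})$ and $K_z=\mathcal N(\sqrt{1-\sigma^2}\,z,\sigma^2I_d)$. If $x\sim\mu$ and $w\sim K_x$, then $w\sim\mu$. Each coordinate of $w-x$ is a centered Gaussian of variance at most $2\sigma^2$. Thus
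$$\mathbb P[\|w-x\|_\infty>R]\le2d\,e^{-R^2/(4\sigma^2)}=\eta.$$

Let $h$ satisfy $\mathcal L_R(h;f)\le\eta$. With probability at least $1-3\eta$, we have $w\in N_R(x)$, $h\equiv f(x)$ on $N_R(x)$, and $h(w)=f(w)$. In that case $f(w)=f(x)$.

By Pinsker's inequality, $K_z$ and $K_x$ are within total variation distance $\sqrt d\,\|z-x\|_\infty/(2\sigma)$. At the stated radius this is at most $\eta$, so the risk is at most $4\eta$.

**Part (b).** We build an erasure scheme directly. Let $\lambda=r/3$ and
$$\delta=\exp\Big(-\frac{\lambda^2d}{8k^2}\Big)=\frac{\eta^2}{16T}.$$
The assumption $r\le R$ gives $\lambda\le1/4$, $\lambda k\le\eta$ and $k\le d$. Write $s(w)\in\{\pm1\}^d$ for the sign vector of $w$, with $\operatorname{sgn}0=1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*The attack.* Draw $\xi\in\{\pm1\}^d$ uniformly and independently of $x\sim\mu$. Define $z_j$ by
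$$\Phi(x_j)=\Phi(z_j)-\xi_j\lambda\,\Phi(-|z_j|).$$
The right side is the distribution function of the density $(1+\xi_j\lambda\operatorname{sgn}t)\varphi(t)$. So $z_j$ has this density given $\xi_j$. By Bayes' rule, given $z$, the $\xi_j$ are independent with means $\lambda s(z)_j$. Also, each coordinate changes sign with probability $\lambda/2$.

We check that $|z_j-x_j|\le r$. By symmetry assume $z_j\le0$. Then $\Phi(x_j)=(1\pm\lambda)\Phi(z_j)\le5/8$, so $x_j\le1/3$. The function $(\ln\Phi)'$ is decreasing and exceeds $1/2$ at $1/3$. Hence
$$|z_j-x_j|\le2|\ln(1\pm\lambda)|\le3\lambda=r.$$

*The scheme.* Let $B$ be the conjunction of $k$ literals drawn uniformly with replacement, independently of $(x,\xi)$. The key $G$ consists of these literals and $\xi$. Put
$$B_G=B,\qquad A=\{w:\langle\xi,s(w)\rangle\ge\lambda d/(2k)\},\qquad C_G=B\setminus A.$$
Let $\mathcal E$ be the event that $s(x)$ and $s(z)$ differ in at most $d/(2k)$ coordinates. By Markov's inequality, $\mathbb P[\mathcal E]\ge1-\lambda k\ge1-\eta$. Condition (E1) is immediate.

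*Condition (E2).* By independence and Hoeffding's inequality, $T\,\mathbb P[x\in B\cap A]=\mathbb P[x\in A]\le\delta$.

Let $\beta$ be the fraction of coordinates with $|x_j|\le R$. A random literal holds somewhere on $N_R(x)$ with probability at most $(1+\beta)/2$. It holds everywhere on $N_R(x)$ with probability at least $(1-\beta)/2$. Moreover, $d\beta$ is binomial with success probability at most $R$, so
$$\mathbb E\,e^{k\beta}\le\exp\big(dR(e^{k/d}-1)\big)\le e^{2kR}.$$
By (6),
$$
\begin{aligned}
T\,\mathbb P[\mathbf 1_B\text{ not constant on }N_R(x)]&\le\mathbb E\big[(1+\beta)^k-(1-\beta)^k\big]\\
&\le2(e^{2kR}-1)\le8kR=\eta^2/16.
\end{aligned}
$$
So (E2) holds with $\tau=\eta^2/8$.

*Condition (E3).* Let $w=\kappa(z)$, and let $\alpha$ be the fraction of coordinates on which $s(w)$ and $s(x)$ agree. Given $(x,\xi)$, both $x$ and $w$ lie in $B$ with probability $\alpha^k/T$. We must therefore bound $\mathbb E[\mathbf 1_{\mathcal E}\,\mathbf 1_{w\notin A}\,\alpha^k]$. There are two cases, determined by $z$.

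- If $\langle s(w),s(z)\rangle<d/k$, then on $\mathcal E$ we have $\alpha\le1/2+1/k$. Hence $\alpha^k\le e^2/T$.
- Otherwise, given $z$, the sum $\langle\xi,s(w)\rangle$ has independent terms and mean at least $\lambda d/k$. Hoeffding's inequality gives $\mathbb P[w\notin A\mid z]\le\delta$.

So (E3) holds with $\gamma=8/T$.

Apply Lemma 4 with $\zeta=\eta/8$, so that $\zeta^3/(32\gamma)=2^{-17}\eta^3T$. The risk of any defense within this budget is at least
$$\frac{1-\eta}{e}-\frac\eta4-\frac\eta4-\frac1T\ \ge\ \frac1e-\eta\ >\ \frac13.$$
Here we used $1/T\le2^{-17}\eta^3$, which holds because every label budget is at least $1$. ∎

## C Proof of Corollary 3

**Lemma 5.** *Let $0<\eta'\le1/100$ and $s=\lceil50\ln(2/\eta')\rceil$. For all sufficiently large odd $d$, no purifier has risk $0.21$ at Hamming radius $s$ on $\mathcal F(\mathcal H_{\rm all},\eta'\sqrt d/8,\eta')$.*

*Proof.* Independently and uniformly, draw a vector $a\in\{\pm1\}^d$, a set $S$ of $s$ coordinates, a pattern $\xi\in\{\pm1\}^S$ and a bit $y$. Let $h(w)=\mathbf 1[\langle a,w\rangle>0]$. Let $A$ be the set of points that agree with $\xi$ on at least $0.6s$ coordinates of $S$. Define $f=y$ on $A$ and $f=h$ elsewhere.

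By Hoeffding's inequality, $\mu(A)\le e^{-s/50}\le\eta'/2$. The function $h$ is constant on the ball of radius $\eta'\sqrt d/8$ around $x$ unless $|\langle a,x\rangle|\le\eta'\sqrt d/4$. The sum $\langle a,x\rangle$ is odd and takes each value with probability at most $1/\sqrt d$. So for large $d$, the exception has probability at most $\eta'/4+1/\sqrt d\le\eta'/2$. Thus $f$ always belongs to the stated family.

The attack forms $z$ by overwriting $x$ with $\xi$ on $S$. Then $z$ is independent of $S$, and $\xi=z_S$. Let $w\sim K_z$. We distinguish two cases.

- Suppose $\operatorname{dist}(w,z)\le d/4$. Given $(z,w)$, the set $S$ is still uniform. Hoeffding's inequality for sampling without replacement shows that $w\in A$ with probability at least $1-e^{-0.045s}\ge1/2$. Since $y$ is an independent fair bit, $f(w)\ne h(x)$ with probability at least $1/4$.
- Otherwise, $\operatorname{dist}(w,x)\ge d/5$ for large $d$. Condition on $(x,S,\xi,w)$. If $w\in A$, then $f(w)\ne h(x)$ with probability $1/2$. If not, this happens with probability $\mathbb P_a[h(w)\ne h(x)]$. Along any sequence with $\operatorname{dist}(w,x)/d\to t\in[1/5,1]$, the two-dimensional central limit theorem gives the limit $\arccos(1-2t)/\pi>0.29$. By compactness of $[1/5,1]$, the probability is at least $1/4$ for all such pairs once $d$ is large.

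Finally, $f(x)\ne h(x)$ with probability at most $\eta'/2$. The average of the purifier's risk over $f$ is therefore at least $1/4-\eta'/2>0.21$. ∎

To prove the corollary, apply Theorem 1 with $\mathcal H=\mathcal H_{\rm all}$ and $\varepsilon=1/100$, and put $\eta'=\eta\varepsilon^2$. There is a constant $c=c(\eta)$ with $L,M\le c\ln n$ for all $n\ge2$.

Let $c_1=2cs$. Choose $c_2\le\eta'/(8c)$ small enough that the condition $r\le R$ forces $d$ to be as large as Lemma 5 requires. Then $r/(2L)\ge s$ and $MR\le\eta'\sqrt d/8$. A defense with risk $1/100$ would thus yield a purifier that contradicts Lemma 5. ∎
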